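# Graded Quality and Sharp Series Conditions for the Convergence of Derivative-Free Trust Region and Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Zhang proved that the divergence of a series built from binary quality indicators guarantees the convergence of a derivative-free trust-region method and of direct search with complete polling. We replace the indicators by qualities in $[0,1]$, which may tend to zero, and obtain conditions that are both necessary and sufficient. We assume a Lipschitz gradient, an objective bounded below, and quadratic sufficient decrease. In dimension at least two, a prescribed sequence of qualities forces a subsequence of gradients to vanish in every run if and only if an explicit series diverges. One series governs direct search with complete polling and a trust-region method with bounded model Hessians, subspace models being allowed. A second series governs direct search with arbitrary polling. For random qualities and an expansion factor larger than one, we relax the usual probability threshold by a logarithmic margin with a sharp constant. We also find the exact probability above which complete polling can be removed from the theorem of Huang and Zhang.

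**Keywords:** Derivative-free optimization, Trust region, Direct search, Cosine measure, Convergence analysis

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is bounded below and has a Lipschitz continuous gradient that cannot be evaluated. Trust-region methods for (1.1) minimize local models, whereas direct-search methods compare function values along polling directions [4, 11]. The versions studied here multiply a step size by $\gamma\ge1$ after a successful iteration and by $\theta\in(0,1)$ after an unsuccessful one. We say that a run *converges* if $\liminf_k\|\nabla f(x_k)\|=0$.

Huang and Zhang [8] give iteration $k$ an indicator $y_k\in\{0,1\}$, equal to one when the model or direction set meets a fixed standard of quality. Their main theorem guarantees convergence when

$$H=\sum_{k=0}^\infty U_k=\infty,\qquad\text{where}\quad U_k=\prod_{\ell=0}^{k-1}\gamma^{y_\ell}\theta^{1-y_\ell}. \tag{1.2}$$

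This unifies deterministic results with the probabilistic ones of [1, 6]. For direct search, the theorem needs complete polling, as an example in [8] shows. In the other direction, [9] proves non-convergence on convex functions when descent directions are too rare.

Three questions remain. What happens when the quality deteriorates, so that no fixed standard is met? Which condition is necessary? What replaces (1.2) without complete polling?

To answer them, we give iteration $k$ a *quality* $q_k\in[0,1]$, for instance a lower bound on a cosine measure. From the qualities alone we define

$$a_0=1,\qquad a_{k+1}=\max\{\theta a_k,\ \min\{\gamma a_k,\ q_k\}\}, \tag{1.3}$$

so that $a_{k+1}$ is the point of $[\theta a_k,\gamma a_k]$ nearest to $q_k$. Our two series are

$$S_1=\sum_{k=0}^\infty q_ka_k,\qquad S_2=\sum_{k=0}^\infty a_k^2. \tag{1.4}$$

Under quadratic sufficient decrease and for $n\ge2$, we prove the following.

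1. The qualities guarantee convergence of direct search with complete polling if and only if $S_1=\infty$. The same holds for a trust-region method with bounded model Hessians, subspace models being allowed.
2. They guarantee convergence of direct search with arbitrary polling if and only if $S_2=\infty$.
3. Let $\gamma>1$ and $p_0=\log\theta/\log(\theta/\gamma)$. The theory in [1, 6] requires a fixed positive quality with conditional probability at least $p_0$. It suffices instead that each small quality $u$ is reached with conditional probability at least $p_0-\lambda_0/\log(1/u)$. The constant $\lambda_0$ is explicit and cannot be increased.
4. Let $\gamma>1$, and let each iteration be good with conditional probability at least $p$. Then $H=\infty$ ensures almost sure convergence under arbitrary polling if and only if $p>(1-\theta)/(\gamma-\theta)$.

Necessity refers to a guarantee over all runs. If the relevant series is finite, then failing runs exist on every smooth convex function with bounded level sets.

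For binary qualities, $S_1=\infty$ is equivalent to (1.2). For nonincreasing qualities, it is equivalent to $\sum_kq_k^2=\infty$, the angle condition that Zoutendijk's theorem [14] yields for line search. Thus one condition contains both.

Section 2 develops the abstract theory. Sections 3 and 4 apply it to trust region and direct search. Section 5 discusses earlier work and open questions, and Section 6 concludes.

## 2 Series-based theory for graded qualities

This section proves a convergence theorem and its converse in an abstract framework, and then studies the series for random qualities.

### 2.1 Deterministic framework

**Algorithm 2.1** (General framework). Choose $x_0\in\mathbb R^n$, $\alpha_0>0$, $\theta\in(0,1)$, and $\gamma\ge1$. For $k=0,1,\dots$:

1. Produce $x_{k+1}$ with $f(x_{k+1})\le f(x_k)$, and declare the iteration successful or unsuccessful.
2. Set $\alpha_{k+1}=\gamma\alpha_k$ if it is successful, and $\alpha_{k+1}=\theta\alpha_k$ otherwise.

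We write

$$G_k=\|\nabla f(x_k)\|,\qquad r_k=f(x_k)-f(x_{k+1}),\qquad \Delta=f(x_0)-\inf f.$$

The first assumption holds throughout the paper. The others are invoked as needed.

**Assumption 2.1.** The function $f$ is bounded below, and $\nabla f$ is Lipschitz continuous with constant $L>0$.

**Assumption 2.2.** For each $\varepsilon>0$ there is $t(\varepsilon)>0$ such that iteration $k$ is successful whenever

$$G_k\ge\varepsilon\quad\text{and}\quad\alpha_k\le t(\varepsilon)q_k. \tag{2.1}$$

**Assumption 2.3.** There is $\zeta>0$ such that (2.1) implies $r_k\ge\zeta\varepsilon q_k\alpha_k$.

**Assumption 2.4** (Quadratic sufficient decrease). There is $c>0$ such that $r_k\ge c\alpha_k^2$ at every successful iteration.

Let $T(a,q)=\max\{\theta a,\min\{\gamma a,q\}\}$. This map is nondecreasing in both arguments, and $T(\sigma a,\sigma q)=\sigma T(a,q)$ for $\sigma>0$. Note that $0<a_k\le1$. We also use the following fact about nonnegative sequences, obtained by summation:

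$$u_{k+1}\le\vartheta u_k+v_k\ \text{ with }\ \vartheta\in(0,1)\quad\Longrightarrow\quad\sum_ku_k\le\frac{u_0+\sum_kv_k}{1-\vartheta}. \tag{2.2}$$

We first relate the new series to known ones.

**Proposition 2.1.** *Let $\{y_k\}$ be binary, with $U_k$ and $H$ as in (1.2).*

*(a) If $S_2=\infty$, then $S_1=\infty$.*

*(b) If $q_k=y_k$ for all $k$, then $S_1=\infty$ is equivalent to $H=\infty$, and $S_2=\infty$ is equivalent to $\sum_kU_k^2=\infty$.*

*(c) If $q_k\ge\kappa y_k$ for some $\kappa\in(0,1]$ and all $k$, then $H=\infty$ implies $S_1=\infty$.*

*(d) If $\{q_k\}$ is nonincreasing, then $S_1$, $S_2$, and $\sum_kq_k^2$ are all finite or all infinite.*

**Proof.** (a) Apply (2.2) to $a_{k+1}^2\le\theta^2a_k^2+\gamma q_ka_k$.

(b) Here $a_{k+1}=\min\{1,\gamma^{y_k}\theta^{1-y_k}a_k\}$, so $a_k=U_k/\max_{j\le k}U_j$ by induction. If $\{U_k\}$ is bounded, then $a_k$ and $U_k$ agree up to a bounded factor. Otherwise $a_k=1$ infinitely often. In both cases, $\sum_k a_k^s$ and $\sum_k U_k^s$ diverge together for $s=1,2$. Finally, $S_1\le\sum_ka_k\le(1+\gamma S_1)/(1-\theta)$, by (2.2) and $a_{k+1}\le\theta a_k+\gamma y_ka_k$.

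(c) Let $\{a_k'\}$ be the sequence (1.3) for $\{y_k\}$. Monotonicity and homogeneity of $T$ give $a_k\ge\kappa a_k'$ by induction. Hence $S_1\ge\kappa^2\sum_ky_ka_k'$, and (b) applies.

(d) If $a_k\ge q_k$, then $a_{k+1}\ge q_k\ge q_{k+1}$. By induction, $\sum_kq_k^2\le S_1\le S_2$. For the reverse implication, apply (2.2) to $a_{k+1}^2\le\theta^2a_k^2+q_k^2$. □

The key observation is that the single sequence $\{a_k\}$ bounds the step sizes from both sides, up to constant factors.

**Lemma 2.1.** *Consider Algorithm 2.1 and let $t>0$.*

*(a) Suppose that each iteration $k\in[K,N]$ with $\alpha_k\le tq_k$ is successful. Then $\alpha_k\ge\sigma a_k$ for $K\le k\le N$, where $\sigma=\min\{\theta t,\alpha_K/a_K\}$.*

*(b) Suppose that $\alpha_0\le\gamma t$ and that each successful iteration has $\alpha_k\le tq_k$. Then $\alpha_k\le\gamma ta_k$ for all $k$.*

**Proof.** (a) We claim that $\alpha_{k+1}\ge T(\alpha_k,\theta tq_k)$ for $k\in[K,N]$. This is clear after a success. After a failure we have $\alpha_k>tq_k$, so both sides equal $\theta\alpha_k$. Consequently, $\alpha_k\ge\sigma a_k$ implies $\alpha_{k+1}\ge T(\sigma a_k,\sigma q_k)=\sigma a_{k+1}$.

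(b) We claim that $\alpha_{k+1}\le T(\alpha_k,\gamma tq_k)$. This is clear after a failure. After a success we have $\alpha_k\le tq_k$, so both sides equal $\gamma\alpha_k$. Induction finishes the proof as in (a). □

**Theorem 2.1.** *Consider Algorithm 2.1 under Assumption 2.2. The run converges in each of the following cases.*

*(a) Assumption 2.4 holds and $S_2=\infty$.*

*(b) Assumptions 2.3 and 2.4 hold and $S_1=\infty$.*

*(c) Assumption 2.3 holds, $\{q_k\}$ is binary, $\alpha_k\to0$, and $S_1=\infty$.*

*If $t(\varepsilon)=\tau\varepsilon$ for a constant $\tau$, then cases (a) and (b) give, respectively,*

$$\min_{k\le N}G_k^2\le\frac{C}{\sum_{k\le N}a_k^2}\qquad\text{and}\qquad\min_{k\le N}G_k^2\le\frac{C}{\sum_{k\le N}q_ka_k}, \tag{2.3}$$

*with $C$ independent of $N$ and of the qualities.*

**Proof.** Under Assumption 2.4, $\alpha_{k+1}^2\le\theta^2\alpha_k^2+\gamma^2r_k/c$. As in [6], we deduce from (2.2) that

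$$\sum_k\alpha_k^2\le A:=\frac{\alpha_0^2+\gamma^2\Delta/c}{1-\theta^2}.$$

Suppose that $G_k\ge\varepsilon>0$ for $K\le k\le N$, and put $t=t(\varepsilon)$. Lemma 2.1(a) gives $\alpha_k\ge\sigma a_k$ in this range, with $\sigma$ independent of $N$. In case (a), therefore,

$$\sigma^2\sum_{k=K}^Na_k^2\le A. \tag{2.4}$$

In case (b), an index with $\alpha_k\le tq_k$ satisfies $q_k\alpha_k\le r_k/(\zeta\varepsilon)$. Any other index satisfies $q_k\alpha_k\le\alpha_k^2/t$. Hence

$$\sigma\sum_{k=K}^Nq_ka_k\le\frac{\Delta}{\zeta\varepsilon}+\frac At. \tag{2.5}$$

In case (c), take $K$ so large that $\alpha_k\le t$ for $k\ge K$. Then $\alpha_k>tq_k$ forces $q_k=0$, and (2.5) holds without its last term.

If $\liminf_kG_k>0$, we can fix $\varepsilon$ and $K$ and let $N\to\infty$. This contradicts the divergence of the series in each case.

For (2.3), take $K=0$ and $\varepsilon=\min_{k\le N}G_k$, which we may assume positive. Then $\sigma\ge\beta\varepsilon$ with $\beta=\min\{\theta\tau,\alpha_0/G_0\}$. Inequalities (2.4) and (2.5) give $C=A/\beta^2$ and $C=(\Delta/\zeta+A/\tau)/\beta$, respectively. □

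By Proposition 2.1(b), case (c) recovers the main theorem of [8]. Cases (a) and (b) are the extension.

To state the converse, we say that a run *stalls* if $f(x_k)-\inf f\ge\Delta/2>0$ for all $k$. We call $f$ a *test function* if it is convex, satisfies Assumption 2.1, and has bounded level sets. A run that stalls on a test function does not converge. Indeed, convexity gives $G_k\ge\Delta/(2R)$, where $R$ is the diameter of $\{x:f(x)\le f(x_0)\}$.

**Theorem 2.2.** *Consider Algorithm 2.1 under Assumption 2.4. Suppose that $\Delta>0$ and*

$$r_k\le q_kG_k\alpha_k\quad\text{for all }k. \tag{2.6}$$

*Suppose also that either*

*(a) $S_2<\infty$ and $r_k\le2c\alpha_k^2$ for all $k$, or*

*(b) $S_1<\infty$.*

*Then the run stalls whenever $\alpha_0\le\eta\sqrt\Delta$, where $\eta>0$ depends only on $\{q_k\}$, $\theta$, $\gamma$, $L$, and $c$.*

**Proof.** Assumption 2.1 implies $G_k^2\le2L(f(x_k)-\inf f)$, so $G_k\le G:=\sqrt{2L\Delta}$. At a successful iteration, $c\alpha_k^2\le q_kG\alpha_k$. That is, $\alpha_k\le tq_k$ with $t=G/c$.

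Let $u\in(0,1]$ and $\alpha_0\le u\gamma t$. Lemma 2.1(b) and the bound $\alpha_k\le\gamma^k\alpha_0$ yield

$$\alpha_k\le\gamma t\min\{a_k,\gamma^ku\}.$$

In cases (a) and (b), respectively, $\sum_kr_k$ is therefore at most

$$\frac{4L\gamma^2\Delta}{c}\sum_k\min\{a_k,\gamma^ku\}^2\qquad\text{and}\qquad\frac{2L\gamma\Delta}{c}\sum_kq_k\min\{a_k,\gamma^ku\}. \tag{2.7}$$

By dominated convergence, the relevant sum decreases to zero as $u\downarrow0$. Choose $u$ so that the bound is at most $\Delta/2$, and set $\eta=u\gamma\sqrt{2L}/c$. □

**Remark 2.1.** Suppose that $\{q_k\}$ is random, with a law independent of $\alpha_0$, and that the hypotheses of Theorem 2.2 hold almost surely. The event that the bound in (2.7) is at most $\Delta/2$ increases to an almost sure event as $u\downarrow0$. Hence the probability of stalling tends to one as $\alpha_0\to0$.

### 2.2 Probabilistic framework

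Now let $q_k$ be measurable with respect to $\mathcal F_k$, where $\{\mathcal F_k\}_{k\ge-1}$ is a filtration. We use the same symbols for random variables and their realizations, and we use the standard martingale theorems of [5, Chapter 5]. In this subsection, $\gamma>1$ and

$$g=\log\gamma,\qquad h=\log\frac1\theta,\qquad p_0=\frac h{g+h},\qquad\lambda_0=\frac{gh}{2(g+h)},\qquad p_1=\frac{1-\theta}{\gamma-\theta}.$$

The next proof uses the Lyapunov functions of Lamperti's recurrence theory [12, 13].

**Theorem 2.3.** *(a) Suppose that, for some $\bar u\in(0,1)$,*

$$\mathbb P(q_k\ge u\mid\mathcal F_{k-1})\ge p_0-\frac{\lambda_0}{\log(1/u)}\quad\text{for all }k\ge0\text{ and }u\in(0,\bar u]. \tag{2.8}$$

*Then $S_1=S_2=\infty$ almost surely.*

*(b) Suppose instead that the reverse inequality holds for all such $k$ and $u$, with some $\lambda>\lambda_0$ in place of $\lambda_0$. Then $S_1$ and $S_2$ are finite almost surely.*

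**Proof.** Let $z_k=-\log a_k\in[0,kh]$, which is $\mathcal F_{k-1}$-measurable. The increment $z_{k+1}-z_k$ lies in $[-g,h]$. It equals $-g$ if $q_k\ge\gamma a_k$, and $h$ if $q_k<\theta a_k$. Using regular conditional distributions, we may apply the hypotheses with $u=\gamma a_k$ or $u=\theta a_k$ when $z_k$ is large.

Let $p=p_0-\lambda/z+O(z^{-2})$ as $z\to\infty$. A variable equal to $-g$ with probability $p$, and to $h$ otherwise, has mean $(g+h)\lambda/z+O(z^{-2})$ and second moment $gh+O(z^{-1})$. For $V(z)=\log\log z$ or $V(z)=z^{-\beta}$ with $\beta>0$, Taylor's theorem thus gives

$$pV(z-g)+(1-p)V(z+h)-V(z)=(g+h)\Big[\frac{\lambda V'(z)}z+\lambda_0V''(z)\Big]+O\Big(\frac{|V'(z)|}{z^2}\Big). \tag{2.9}$$

(a) Take $V(z)=\log\log z$ and $\lambda=\lambda_0$. The bracket in (2.9) equals $-\lambda_0/(z\log z)^2$, so (2.9) is negative for large $z$. The function $V$ is increasing, and the increment is $-g$ with conditional probability at least $p_0-\lambda_0/(z_k-g)$. Hence there is $z_*>e+g$ such that

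$$\mathbb E[V(z_{k+1})\mid\mathcal F_{k-1}]\le V(z_k)\quad\text{on }\{z_k\ge z_*\}.$$

Fix $m$ and let $J=\inf\{k\ge m:z_k<z_*\}$. On $\{z_m\ge z_*\}$, the process $\{V(z_{k\wedge J})\}_{k\ge m}$ is a nonnegative supermartingale, so it has a finite limit almost surely. Thus the event $\{J=\infty,\ z_k\to\infty\}$ is null. Taking the union over $m$ shows that $\limsup_ka_k>0$ almost surely. Hence $S_2=\infty$, and $S_1=\infty$ by Proposition 2.1(a).

(b) Take $V(z)=z^{-\beta}$, with $\beta>0$ such that $(1+\beta)\lambda_0<\lambda$. The bracket equals $-\beta[\lambda-(1+\beta)\lambda_0]z^{-\beta-2}$, so (2.9) is at most $-e^{-z}$ for large $z$. The function $V$ is decreasing, and the increment is $h$ with conditional probability at least $1-p_0+\lambda/(z_k+h)$. Hence there is $z_*>g$ such that

$$\mathbb E[V(z_{k+1})\mid\mathcal F_{k-1}]\le V(z_k)-a_k\quad\text{on }\{z_k\ge z_*\}.$$

Define $J$ as before. On $\{z_m\ge z_*\}$, the process $V(z_{k\wedge J})+\sum_{m\le j<k\wedge J}a_j$ is a nonnegative supermartingale. Therefore $\sum_{m\le j<J}a_j<\infty$ almost surely, and

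$$\mathbb P(J<\infty\mid\mathcal F_{m-1})\le V(z_m)/V(z_*).$$

For $E=\{\sum_ka_k<\infty\}$, it follows that $\mathbb P(E\mid\mathcal F_{m-1})\ge1/2$ on $\{z_m\ge2^{1/\beta}z_*\}$.

Letting $u\downarrow0$ in the hypothesis gives $\mathbb P(q_k=0\mid\mathcal F_{k-1})\ge1-p_0$. Choose $N$ with $Nh\ge2^{1/\beta}z_*$. From any state, $N$ consecutive zero qualities bring $z_k$ to at least this level. Thus $\mathbb P(E\mid\mathcal F_{m-1})\ge(1-p_0)^N/2$ for every $m$, and Lévy's zero–one law gives $\mathbb P(E)=1$. Both series are bounded by $\sum_ka_k$. □

We next ask when random binary indicators can separate the two series.

**Lemma 2.2.** *Suppose that $\mathbb P(y_k=1\mid\mathcal F_{k-1})\ge p$ for all $k$, and that $\delta=p\gamma^s+(1-p)\theta^s-1>0$ for some $s>0$. Then $\sum_kU_k^s<\infty$ almost surely on $\{\sup_kU_k<\infty\}$.*

**Proof.** Let $M\ge1$ be an integer and $J=\inf\{k:U_k>M\}$. Since $\mathbb E[U_{k+1}^s\mid\mathcal F_{k-1}]\ge(1+\delta)U_k^s$, we have

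$$(\gamma M)^s\ge\mathbb E\,U_{N\wedge J}^s\ge1+\delta\,\mathbb E\sum_{k<N\wedge J}U_k^s.$$

Let $N\to\infty$ and take the union over $M$. □

**Theorem 2.4.** *(a) If $\mathbb P(y_k=1\mid\mathcal F_{k-1})\ge p>p_1$ for all $k$, then $\sup_kU_k=\infty$ almost surely on $\{H=\infty\}$.*

*(b) There is a binary process with $\mathbb P(y_k=1\mid\mathcal F_{k-1})\ge p_1$ for all $k$ such that $H=\infty$ and $\sum_kU_k^2<\infty$ almost surely.*

**Proof.** Since $p_1\gamma+(1-p_1)\theta=1$, part (a) is Lemma 2.2 with $s=1$. For (b), put

$$b_k=\frac1{(k+3)\log^2(k+3)},\qquad I_k=\mathbb 1(U_k<b_k).$$

Given the past, let $y_k=1$ with probability one if $I_k=1$, and with probability $p_1$ otherwise. Use the filtration generated by $\{y_k\}$. Induction gives $U_k\ge\theta b_k$. The ratio $R_k=U_{k+1}/U_k$ satisfies

$$\mathbb E[R_k\mid\mathcal F_{k-1}]=1+(\gamma-1)I_k.$$

*Step 1: the squares are summable.* The process $\{U_k\}$ is a submartingale with $\mathbb EU_k\le1+(\gamma-1)\sum_jb_j<\infty$, so it converges almost surely. Its limit is zero because $R_k\in\{\theta,\gamma\}$. Strict convexity gives $p_1\gamma^2+(1-p_1)\theta^2>1$. Lemma 2.2 then yields $\sum_kU_k^2<\infty$ almost surely.

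*Step 2: the indices with $I_k=1$ have positive density.* Strict concavity of the logarithm gives $\mu:=(1-p_1)h-p_1g>0$, and

$$\mathbb E[\log R_k\mid\mathcal F_{k-1}]=-\mu+(\mu+g)I_k.$$

Moreover, $\log U_N=o(N)$, because $\theta b_N\le U_N\to0$. The strong law for bounded martingale differences implies

$$\frac1N\sum_{k<N}I_k\to\frac\mu{\mu+g}>0\quad\text{almost surely.}$$

Let $\phi_k=U_k\log(1/U_k)$. When $I_k=1$, we have $\phi_k\ge\theta b_k\log(1/b_k)\sim\theta/(k\log k)$. For large $j$, the block $2^j\le k<2^{j+1}$ therefore contributes at least a positive constant times $1/j$ to $\sum_kI_k\phi_k$. Hence

$$\sum_kI_k\phi_k=\infty\quad\text{almost surely.} \tag{2.10}$$

*Step 3: $H$ diverges.* With the bounded martingale differences $\xi_k=R_k-\mathbb E[R_k\mid\mathcal F_{k-1}]$, we have the identity

$$\phi_{k+1}-\phi_k=(\gamma-1)I_k\phi_k+\xi_k\phi_k-U_kR_k\log R_k.$$

The series of left-hand sides converges, since $\phi_k\to0$. On $\{H<\infty\}$, the last term is absolutely summable. On the same event, $\sum_k\phi_k^2<\infty$, since $\phi_k^2\le U_k$ eventually. A square-integrable martingale converges almost surely where its conditional variances are summable, so $\sum_k\xi_k\phi_k$ also converges there. Thus $\sum_kI_k\phi_k<\infty$ almost surely on $\{H<\infty\}$. By (2.10), this event is null. □

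The inequality $\mu>0$ in Step 2 also shows that $p_1<p_0$.

## 3 Derivative-free trust region

We apply the theory to the simplified trust-region method of [8], with radius $\alpha_k$.

### 3.1 Definitions, assumptions, and earlier results

**Algorithm 3.1** (Trust region). Fix $\eta_1\in(0,1)$, $\eta_2>0$, $\nu\in(0,1]$, and $B_{\max}>0$. In Step 1 of Algorithm 2.1, proceed as follows.

1. Build $m_k(s)=f(x_k)+g_k^{\mathsf T}s+\frac12s^{\mathsf T}B_ks$ with $\|B_k\|\le B_{\max}$. Find $s_k$ with $\|s_k\|\le\alpha_k$ and
$$\pi_k:=m_k(0)-m_k(s_k)\ge\frac\nu2\|g_k\|\min\{\|g_k\|/\|B_k\|,\ \alpha_k\},$$
where the quotient is $\infty$ if $B_k=0$.
2. If $f(x_k)-f(x_k+s_k)\ge\eta_1\pi_k$, accept the step and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
3. Declare success if the step is accepted and $\|g_k\|\ge\eta_2\alpha_k$.

The analyses in [1, 7, 8] call an iteration good when its model is fully linear with fixed constants. In particular, this requires $\|g_k-\nabla f(x_k)\|\le\kappa_{\rm eg}\alpha_k$ for a fixed $\kappa_{\rm eg}>0$. We grade this requirement and combine it with the subspace alignment used in [3].

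**Definition 3.1.** Iteration $k$ *has quality* $q_k$ if $q_k=0$, or if there are an orthogonal projector $P$ and a number $\mu\in[q_k,1]$ such that

$$Ps_k=s_k,\qquad\|P\nabla f(x_k)\|\ge\mu G_k,\qquad\|g_k-P\nabla f(x_k)\|\le\kappa_{\rm eg}\frac\mu{q_k}\alpha_k.$$

A fully linear model has quality one. Taking $P=I$ and $\mu=1$ allows the error constant $\kappa_{\rm eg}/q_k$. Taking $\mu=q_k$ allows an accurate model in a poorly aligned subspace.

### 3.2 Convergence and non-convergence based on the series

**Lemma 3.1.** *Algorithm 3.1 satisfies Assumption 2.4. If each iteration $k$ has quality $q_k$, then it also satisfies Assumptions 2.2 and 2.3, with*

$$t(\varepsilon)=\tau\varepsilon,\qquad\tau=\frac{(1-\eta_1)\nu}{4(\kappa_{\rm eg}+L+B_{\max}+\eta_2)},\qquad\zeta=\frac{\eta_1\nu}4.$$

**Proof.** Assumption 2.4 holds with $c=\frac12\eta_1\eta_2\nu\min\{1,\eta_2/B_{\max}\}$ by the definition of success.

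Suppose that (2.1) holds, so that $q_k>0$. Put $w=\mu G_k\ge\varepsilon q_k$. Then

$$\alpha_k\le\tau w,\qquad\|g_k-P\nabla f(x_k)\|\le\kappa_{\rm eg}\tau w\le w/4.$$

Hence $\|g_k\|\ge w/2\ge\max\{\eta_2,B_{\max}\}\alpha_k$, and so $\pi_k\ge\nu w\alpha_k/4$. Since $\nabla f(x_k)^{\mathsf T}s_k=(P\nabla f(x_k))^{\mathsf T}s_k$,

$$|f(x_k+s_k)-m_k(s_k)|\le\kappa_{\rm eg}\tau w\alpha_k+\frac{L+B_{\max}}2\alpha_k^2\le\frac{(1-\eta_1)\nu}4w\alpha_k\le(1-\eta_1)\pi_k.$$

The iteration is thus successful, and $r_k\ge\eta_1\pi_k\ge\zeta\varepsilon q_k\alpha_k$. □

**Theorem 3.1.** *Consider Algorithm 3.1 and a sequence $\{q_k\}\subset[0,1]$.*

*(a) If $S_1=\infty$, then every run in which each iteration $k$ has quality $q_k$ converges and satisfies the second bound in (2.3).*

*(b) Let $S_1<\infty$ and $n\ge2$. Let $f$ be a test function, $x_0$ a nonoptimal point, and $\alpha_0$ sufficiently small. Then some run in which each iteration $k$ has quality $q_k$ stalls. This run uses the first-order Taylor model whenever $q_k=1$.*

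**Proof.** Part (a) follows from Lemma 3.1 and Theorem 2.1(b).

For (b), choose a unit vector $d_k$ with $-\nabla f(x_k)^{\mathsf T}d_k=q_kG_k$, and set

$$g_k=-q_kG_kd_k,\qquad B_k=0,\qquad s_k=\alpha_kd_k.$$

Then $\pi_k=\|g_k\|\alpha_k$, so the step is admissible. Definition 3.1 holds with $P=d_kd_k^{\mathsf T}$ and $\mu=q_k$. If $q_k=1$, then $g_k=\nabla f(x_k)$. Convexity gives (2.6), and Theorem 2.2(b) applies. □

For example, full-space models with $\|g_k-\nabla f(x_k)\|\le\kappa_{\rm eg}\sqrt{k+1}\,\alpha_k$ ensure convergence, by Proposition 2.1(d). For binary qualities, part (b) shows that $H=\infty$ cannot be weakened in the trust-region theorem of [8].

**Corollary 3.1.** *Let $\gamma>1$. If the iterations of Algorithm 3.1 have random qualities satisfying (2.8), then the run converges almost surely. For $n\ge2$, this fails if $\lambda_0$ is replaced by any $\lambda>\lambda_0$.*

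**Proof.** The first claim follows from Theorems 2.3(a) and 3.1(a). For the second, take independent qualities with

$$\mathbb P(q_k\ge u)=\max\{0,\ p_0-\lambda/\log(1/u)\},\qquad0<u<1. \tag{3.1}$$

Use the run of Theorem 3.1(b), choosing $d_k$ as a Borel function of $\nabla f(x_k)$ and $q_k$. Theorem 2.3(b) and Remark 2.1 show that it stalls with positive probability for small $\alpha_0$. □

## 4 Direct search with sufficient decrease

For direct search, the polling rule decides which of the two series applies.

### 4.1 Definitions, assumptions, and earlier results

A *forcing function* is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ with $\rho(\alpha)=o(\alpha)$ as $\alpha\downarrow0$.

**Algorithm 4.1** (Direct search). Fix a forcing function $\rho$. In Step 1 of Algorithm 2.1, proceed as follows.

1. Choose a nonempty finite set $\mathcal D_k$ of unit vectors.
2. If some $d\in\mathcal D_k$ satisfies $f(x_k)-f(x_k+\alpha_kd)>\rho(\alpha_k)$, select one such $d$, set $x_{k+1}=x_k+\alpha_kd$, and declare success. Otherwise set $x_{k+1}=x_k$.

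Polling is *complete* if the selected direction gives the largest decrease. It is *opportunistic* if the first acceptable direction in a given order is selected. We measure $\mathcal D_k$ by the positive part of its cosine measure with respect to $-\nabla f(x_k)$:

$$\kappa_k=\max\Big\{0,\ \max_{d\in\mathcal D_k}\frac{-\nabla f(x_k)^{\mathsf T}d}{G_k}\Big\},$$

with $\kappa_k=1$ if $G_k=0$. The convergence results in [6, 8, 11] all compare the cosine measure with a fixed $\kappa>0$. For [8], the indicator is $y_k=\mathbb 1(\kappa_k\ge\kappa)$.

By Assumption 2.1, if $\kappa_k>0$, then

$$\max_{d\in\mathcal D_k}\{f(x_k)-f(x_k+\alpha_kd)\}\ge\kappa_kG_k\alpha_k-\frac L2\alpha_k^2. \tag{4.1}$$

If $f$ is convex, then under any polling rule

$$r_k\le\kappa_kG_k\alpha_k. \tag{4.2}$$

### 4.2 Convergence and non-convergence based on the series

The following lemma extends the wasteful polling of the example in [8] to all convex functions and all qualities.

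**Lemma 4.1.** *Let $n\ge2$, let $f$ be convex, and let $\{q_k\}\subset[0,1]$. From any $x_0$ and $\alpha_0$, there is a run with opportunistic polling such that $r_k\le2\rho(\alpha_k)$ for all $k$, and $\kappa_k=q_k$ whenever $G_k>0$. The set $\mathcal D_k$ depends on the qualities only through $q_0,\dots,q_k$.*

**Proof.** If $G_k=0$, any set will do. Otherwise choose a unit vector $v\perp\nabla f(x_k)$, and define for $u\in[0,1]$

$$d(u)=-u\,\frac{\nabla f(x_k)}{G_k}+\sqrt{1-u^2}\,v,\qquad\psi(u)=f(x_k)-f(x_k+\alpha_kd(u)).$$

The function $\psi$ is continuous, and $\psi(0)\le0$ by convexity. If $\psi(q_k)\le2\rho(\alpha_k)$, take $\mathcal D_k=\{d(q_k)\}$. Otherwise there is $u\in(0,q_k)$ with $\psi(u)=2\rho(\alpha_k)$. Take $\mathcal D_k=\{d(u),d(q_k)\}$ and poll $d(u)$ first. □

**Theorem 4.1.** *Consider Algorithm 4.1 with $\rho(\alpha)=c\alpha^2$, and a sequence $\{q_k\}\subset[0,1]$.*

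*(a) Suppose that $\kappa_k\ge q_k$ for all $k$. The run converges if polling is complete and $S_1=\infty$. It converges under any polling rule if $S_2=\infty$. The corresponding bound in (2.3) holds in each case.*

*In (b) and (c), let $n\ge2$, let $f$ be a test function, let $x_0$ be nonoptimal, and let $\alpha_0$ be sufficiently small.*

*(b) If $S_1<\infty$, then every run with $\kappa_k\le q_k$ for all $k$ stalls. There is such a run with complete polling and $\kappa_k=q_k$ for all $k$.*

*(c) If $S_2<\infty$, then some run with opportunistic polling and $\kappa_k=q_k$ for all $k$ stalls.*

**Proof.** Assumption 2.4 holds by construction.

(a) Let $t(\varepsilon)=\varepsilon/(L+2c)$. Under (2.1), we have $(L+2c)\alpha_k\le q_kG_k$. The right-hand side of (4.1) is then strictly larger than $q_kG_k\alpha_k/2$, which is at least $c\alpha_k^2$. This proves Assumption 2.2. With complete polling, it also proves Assumption 2.3 with $\zeta=1/2$. Apply Theorem 2.1.

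(b) Inequality (4.2) gives (2.6) as soon as $\kappa_k\le q_k$ whenever $G_k>0$. Hence Theorem 2.2(b) applies. For existence, poll a single unit vector $d_k$ with $-\nabla f(x_k)^{\mathsf T}d_k=q_kG_k$. This run stalls, so $G_k>0$ and $\kappa_k=q_k$ throughout.

(c) Apply (4.2) and Theorem 2.2(a) to the run of Lemma 4.1. □

For binary indicators, we can treat every forcing function.

**Theorem 4.2.** *Consider Algorithm 4.1 with any forcing function. Let $\{y_k\}$ be binary and $\kappa\in(0,1]$. If*

$$\sum_{k=0}^\infty y_k\,\rho(\sigma U_k)=\infty\quad\text{for every }\sigma>0, \tag{4.3}$$

*then every run with $\kappa_k\ge\kappa y_k$ for all $k$ converges, under any polling rule. If (4.3) fails and $n\ge2$, then some such run stalls on each test function, from each nonoptimal $x_0$, for all sufficiently small $\alpha_0$.*

**Proof.** The sum of $\rho(\alpha_k)$ over successful iterations is at most $\Delta$. For each $\delta>0$, only finitely many successes therefore have $\alpha_k\ge\delta$. Thus $\alpha_{k+1}\le\max\{\theta\alpha_k,\gamma\delta\}$ eventually, which proves that $\alpha_k\to0$.

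Suppose that $\liminf_kG_k>0$. By (4.1) and $\rho(\alpha)=o(\alpha)$, there is $K$ such that each iteration $k\ge K$ with $y_k=1$ is successful. Then $\alpha_k/U_k$ is nondecreasing for $k\ge K$. With $\sigma=\alpha_K/U_K$, we obtain $\sum_{k\ge K}y_k\rho(\sigma U_k)\le\Delta$, contradicting (4.3).

Conversely, take the run of Lemma 4.1 with $q_k=y_k$. By (4.2), each iteration with $y_k=0$ fails. Hence $\alpha_k\le\alpha_0U_k$ and

$$\sum_kr_k\le2\sum_ky_k\rho(\alpha_0U_k).$$

If (4.3) fails, this bound tends to zero as $\alpha_0\to0$ by dominated convergence. □

### 4.3 Random directions and the need for complete polling

We now let the direction sets be random, with $\kappa_k$ measurable with respect to $\mathcal F_k$.

**Corollary 4.1.** *Let $\gamma>1$ and $\rho(\alpha)=c\alpha^2$. If (2.8) holds with $q_k=\kappa_k$, then Algorithm 4.1 converges almost surely under any polling rule. For $n\ge2$, this fails if $\lambda_0$ is replaced by any $\lambda>\lambda_0$, even with complete polling.*

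**Proof.** The first claim follows from Theorems 2.3(a) and 4.1(a). For the second, use the qualities (3.1) in the single-direction run of Theorem 4.1(b), with a Borel choice of $d_k$. Then apply Theorem 2.3(b) and Remark 2.1. □

**Corollary 4.2.** *Let $\gamma>1$, $\kappa\in(0,1]$, and $y_k=\mathbb 1(\kappa_k\ge\kappa)$. Consider the condition*

$$\mathbb P(y_k=1\mid\mathcal F_{k-1})\ge p\quad\text{for all }k. \tag{4.4}$$

*(a) If (4.4) holds with $p>p_1$, then Algorithm 4.1 converges almost surely on $\{H=\infty\}$, for any forcing function and any polling rule.*

*(b) Let $p\le p_1$, $n\ge2$, and $\rho(\alpha)=c\alpha^2$. On each test function and from each nonoptimal $x_0$, there are random runs with opportunistic polling that satisfy (4.4) and have $H=\infty$ almost surely, yet stall with probability tending to one as $\alpha_0\to0$.*

**Proof.** (a) By Theorem 2.4(a), $\{U_k\}$ is unbounded almost surely on $\{H=\infty\}$. Then $y_k=1$ and $U_k\ge1$ hold simultaneously for infinitely many $k$. This gives (4.3), and Theorem 4.2 applies.

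(b) Use the process of Theorem 2.4(b) as the qualities in Lemma 4.1. Each $\mathcal D_k$ is a function of finitely many binary variables, so the run is adapted. Its indicators are at least the prescribed qualities, so (4.4) holds and $H=\infty$. The prescribed qualities have $S_2<\infty$ by Proposition 2.1(b). Theorem 2.2(a) and Remark 2.1 finish the proof. □

For $\gamma=2$ and $\theta=1/2$, the constants are $p_0=1/2$, $p_1=1/3$, and $\lambda_0=(\log2)/4$.

## 5 Relation to earlier results and open questions

The closest earlier results are the convergence theorem of [8] and the non-convergence theory of [9]. For direct search, the former counts iterations with $\kappa_k\ge\kappa$, and the latter counts those with $\kappa_k>0$.

Neither decides the case $\kappa_k=(k+1)^{-s}$ with $s>0$. Here $H$ is finite for every $\kappa>0$, although every iteration contains a descent direction. For $\rho(\alpha)=c\alpha^2$ and $n\ge2$, Theorem 4.1 and Proposition 2.1(d) show that convergence is guaranteed exactly when $s\le1/2$.

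Condition (2.8) is strictly weaker than the probabilistic descent assumption of [6]. It permits $\mathbb P(\kappa_k\ge\kappa\mid\mathcal F_{k-1})<p_0$ for every $\kappa>0$.

Our results address three of the four questions listed in [8, Section 5].

- Theorem 4.1 and Corollary 4.1 treat the borderline $\kappa=0$.
- Corollary 4.2 decides when complete polling is needed in the probabilistic setting.
- Theorem 3.1(b) gives a non-convergence result for trust regions.

Several ingredients are borrowed. The comparison of step sizes with $U_k$ comes from [1, 6, 8], and related comparisons with capped random walks appear in [2, 10]. The use of convexity to bound step sizes from above comes from [9, Lemma 3.2]. The number $1-p_1$ appears in [9, Theorem 3.1] as a non-sharp threshold for non-convergence. To our knowledge, the recursion (1.3) as a convergence criterion and the resulting equivalences are new.

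Some questions are left open. First, our criteria characterize guarantees, and an individual run may converge even when the series is finite. Second, for nonbinary qualities, the necessity in Theorem 3.1 uses subspace models. For full-space models with growing error constants we prove only sufficiency. Third, nonbinary qualities are treated only under quadratic sufficient decrease. Finally, we do not address the fourth question of [8], on criticality steps.

## 6 Conclusion

We extended the series condition of Huang and Zhang from binary indicators to graded qualities. Under quadratic sufficient decrease and for $n\ge2$, the divergence of $\sum_kq_ka_k$ is the exact condition for guaranteed convergence of Algorithm 3.1 and of direct search with complete polling. The divergence of $\sum_ka_k^2$ is the exact condition under arbitrary polling. For random qualities and $\gamma>1$, the two series yield a sharp logarithmic relaxation of the threshold $p_0$, and the exact threshold $p_1$ above which complete polling is unnecessary.
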